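\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[breaklinks,colorlinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\Mem}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Memory Cost of Class Misalignment in Realizable Federated Class-Incremental Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Memory Cost of Class Misalignment}
\institute{}
\maketitle

\begin{abstract}
In Federated Class-Incremental Learning (FCIL), a class reaches different clients at different times, so the federation sees it disappear and return. We determine how this arrival schedule governs the memory needed to end with small error on every class. We assume that the data are realizable by a finite model, that clients share class-conditional distributions, and that the schedule is known in advance. Computation is unrestricted and examples may be stored. We define the \emph{misalignment width} $W(\sigma)$ of a schedule $\sigma$ on $n$ classes. For \emph{every} schedule of polynomial length and every fixed error at most $1/4$, we prove that the optimal memory is $W(\sigma)\,n^{\pm o(1)}$, in the worst case over models whose hypotheses and examples take at most $p$ bits, where $9\log_2 n\le p\le n^{o(1)}$. Linear programming computes this quantity to the same precision. The upper bound is attained by a mixture of experts with replay and a label-free gate. The lower bound holds for all learners, even when two frozen experts are given and only an $O(\log n)$-bit gate is unknown. As a consequence, $\alpha\log_2 n$ clients that each visit all classes one at a time, in independent random orders, have memory exponent $\max\{0,\,1+\alpha\log_2(1-2^{-1/\alpha})\}$, which vanishes exactly when $\alpha\ge1$.
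\end{abstract}

\section{Introduction}

\textit{Federated Class-Incremental Learning} (FCIL)~\cite{dong} asks a group of clients to train one classifier while their local classes keep changing. Old data become unavailable and storage is limited, so whatever protects an old class must be carried in a small state. Yuan et al.~\cite{yuan} single out three obstacles: (i)~\textit{capacity conflict}, in which new classes overwrite old ones; (ii)~\textit{heterogeneity} of the clients' data; and (iii)~\textit{class misalignment}, in which clients meet a class at different stages. Their method, \textsc{FedFMX}, sends each labeled sample to experts chosen by Fisher-based scores, and distills these choices into a gate that works without labels.

The theory in~\cite{yuan} bounds a gradient norm. It does not say how much capacity prevents forgetting, or whether the gate can reproduce what the label-aware router achieved. This leads to \textbf{Key Question I}: \textit{Once a small pool contains a good expert for every class, how much memory does it take to learn the gate?} Misalignment also has a second effect. A class that has left one client may return at another, and the return can repair what was forgotten. Chen, Papadimitriou and Peng~\cite{cpp} showed that one pass over the tasks requires linear memory, whereas logarithmically many identical passes require very little. A federation produces far less regular schedules. Hence \textbf{Key Question II}: \textit{Given an arbitrary schedule of class arrivals, how much memory is necessary and sufficient to forget no class?}

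We answer both questions for realizable data, finite models and known schedules (\S~\ref{sec:prelim}). The answer is a combinatorial parameter, the \textit{misalignment width} (\S~\ref{sec:width}). It has two descriptions, linked by linear programming duality. One is a distribution on pairs of classes, from which we build a hard instance. The other is a plan of which classes to replay, from which we build a learner, \textbf{Fed}erated \textbf{S}chedule-\textbf{A}ware \textbf{G}ating (\textsc{FedSAG}, \S~\ref{sec:experts}--\ref{sec:gate}). The contributions are as follows.
\begin{itemize}
\item We prove that the width determines the worst-case memory of every schedule on $n$ classes, up to a factor $n^{o(1)}$ (Theorem~\ref{thm:main}). This holds for errors at most $1/4$ and model sizes at least $9\log_2 n$, provided the model size, the inverse error and the logarithm of the horizon are $n^{o(1)}$. If each class arrives a bounded number of times, the factor is polynomial in these three quantities.
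\item We show that the gate alone can account for this cost. A small pool with a good expert for each class is cheap to learn on every schedule. Yet the lower bound holds for a model with two known experts (Theorem~\ref{thm:lower}). Its proof is a round elimination argument in which the ends of the rounds depend on the input.
\item We evaluate the width for three kinds of misalignment (\S~\ref{sec:cases}). Delays of at most $n/2$ in a common class order leave the memory linear. With $N$ clients that visit each class once, one per stage, the best coordinated orders have exponent $1/N$. Independent random orders have a sharp threshold at $N=\log_2 n$, and we find the exact exponent below it.
\end{itemize}

\section{Related Work}

\subsection{Federated Class-Incremental Learning and Expert Routing}
Shenaj et al.~\cite{shenaj} study clients that learn tasks in different orders, and H.~Li et al.~\cite{tardis} study clients that move through a common order at different speeds. Like~\cite{yuan}, they design training methods that withstand misalignment. For mixtures of experts, Li et al.~\cite{moe} bound forgetting in continual linear regression. Kim et al.~\cite{kim} show that class-incremental learning requires good task prediction as well as good prediction within tasks. Experiments also report forgetting caused by routing alone~\cite{alshoibi}, and experts that are strong in hindsight but hard to select from the input~\cite{kariyama}. These works do not determine the memory required by a given schedule.

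\subsection{Memory and Communication Bounds}
The closest work is~\cite{cpp}, whose memory model and worst-task criterion we adopt. For $n$ tasks it proves a lower bound linear in $n$ for one pass, and an upper bound scaling as $(n/\eps)^{2/c}$ for $c$ identical passes. Its multi-pass lower bound applies only to proper learners. Other memory bounds concern optimal continual learning~\cite{knoblauch} and protective regression updates~\cite{xu}. In distributed learning, Balcan et al.~\cite{balcan} obtain protocols from boosting and mistake bounds, and Kane et al.~\cite{kane} prove two-party round tradeoffs for improper learning. To our knowledge, no earlier result characterizes memory for general schedules.

We use several known ideas. The learner combines the halving algorithm~\cite{littlestone}, Occam's razor~\cite{occam} and Clarkson's reweighting of violated constraints~\cite{clarkson}. The lower bound builds on round elimination~\cite{mnsw} and tree pointer jumping~\cite{ccm,cw}, and its last level adapts the point-versus-set gadget of~\cite{cpp}. The pigeonhole argument for Corollary~\ref{cor:stagger} is in the spirit of the meanders of Alon and Maass~\cite{alon}. The usual way to apply such tools is to divide time between players once and for all. Example~\ref{ex:adaptive} shows why we instead let the division depend on the input.

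\section{Methodology}
We fix the model in \S~\ref{sec:prelim} and define the width in \S~\ref{sec:width}. The experts, replay rule and gate of \textsc{FedSAG} follow in \S~\ref{sec:experts}--\ref{sec:gate}. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$.

\subsection{Preliminaries}\label{sec:prelim}
There are $n\ge2$ classes and $T$ stages. The \emph{schedule} is $\sigma=(\mathcal C_1,\dots,\mathcal C_T)$, where $\mathcal C_t\subseteq[n]$ is the set of classes held by at least one client at stage $t$. Class $y$ \emph{arrives} at the stages $\tau_y=\{t:y\in\mathcal C_t\}$, and we assume $\tau_y\ne\varnothing$. A \emph{model of size $p$}, for an integer $p\ge2$, is a set $\mathcal H$ of functions $\mathcal X\to[n]$ with $|\mathcal H|\le2^p$ and $n|\mathcal X|\le2^p$.

\begin{assumption}\label{ass}
(Realizable Label Skew) Each class $y$ has one input distribution $\mathcal D_y$, common to all clients and stages. Some $h\in\mathcal H$ satisfies $h(x)=y$ for every $y$ and every $x$ in the support of $\mathcal D_y$.
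\end{assumption}

A learner knows $\sigma$, $\mathcal H$ and the stage number. During stage $t$ it may sample from $\mathcal D_y$ for $y\in\mathcal C_t$, and it may compute and communicate freely. Between stages, the server and clients together keep at most $M\ge1$ bits. The state after stage $T$ determines a classifier $f:\mathcal X\to[n]$, which need not belong to $\mathcal H$. The learner has \emph{error $\eps$} if, on every instance satisfying Assumption~\ref{ass}, with probability at least $2/3$,
\begin{align}
\max_{y\in[n]}\ \Pr_{x\sim\mathcal D_y}[f(x)\ne y]\le\eps .
\end{align}
The maximum expresses that no class is forgotten. For the average over classes, a uniform sample of $O(p/\eps)$ examples suffices on any schedule.

Let $\Mem_{p,\eps}(\sigma)$ be the least $M$ such that every model of size $p$ has such a learner. Throughout, $0<\eps\le1/4$ and
\[
\Lambda=p\,(1+\lfloor\log T\rfloor).
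\]

\subsection{Misalignment Width}\label{sec:width}
Two classes \emph{meet} if they arrive at a common stage. Suppose that $i$ and $j$ never meet. Split $\tau_i\cup\tau_j$ into maximal runs $\beta_1<\dots<\beta_{r+1}$ of arrivals of a single class. The \emph{owner} $o_\ell\in\{i,j\}$ of the run $\beta_\ell$ alternates with $\ell$. We call the boundary between stages $t$ and $t+1$ the \emph{cut} $t$. The $\ell$th \emph{gap} is the set of cuts
\[
\Gamma_\ell=\{t:\max\beta_\ell\le t<\min\beta_{\ell+1}\},\qquad 1\le \ell\le r.
\]
A \emph{conflict of length $r$} is such a pair together with cuts $t_\ell\in\Gamma_\ell$ for all $\ell\in[r]$. Put
\[
k_\ell=1+\lfloor(r-\ell)/2\rfloor .
\]
This counts the runs of $o_\ell$, from $\beta_\ell$ onward, that are followed by a run of its rival.

\begin{definition}
A probability law on conflicts of one length $r$ is \emph{$m$-spread} if
\begin{align}\label{eq:spread}
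\Pr[o_\ell=y\mid t_1,\dots,t_\ell]\le m^{-k_\ell}
\end{align}
for all $\ell\in[r]$, all $y\in[n]$ and all prefixes $(t_1,\dots,t_\ell)$ of positive probability. The \emph{misalignment width} $W(\sigma)$ is the largest integer $m$ that admits an $m$-spread law. If there are no conflicts, $W(\sigma)=1$.
\end{definition}

Informally, each time a class is followed by its rival, a buffer of about $m$ examples reduces the number of classes at risk by a factor $m$. So $k$ such turns can handle $m^k$ classes. We condition on past cuts because a learner can notice when its predictions start to fail. Taking $\ell=1$ in~\eqref{eq:spread} shows that every $m$-spread law satisfies
\begin{align}\label{eq:length}
m^{\lceil r/2\rceil}\le n .
\end{align}

The dual object is a \emph{plan of budget $m$}. It assigns to each $r$ and each sequence $(t_1,\dots,t_\ell)$ with $1\le\ell\le r$ a list $R_r(t_1,\dots,t_\ell)$ of at most $m^{k_\ell}$ classes. The plan \emph{covers} a conflict of length $r$ if $o_\ell\in R_r(t_1,\dots,t_\ell)$ for some $\ell$.

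The learner needs only one conflict per pair. If $2^v$ is the largest power of two dividing a cut $c$, the \emph{window} of $c$ is $I(c)=\{t:|t-c|<2^v\}$. Windows with the same $v$ are disjoint, so each $t$ lies in at most $1+\lfloor\log T\rfloor$ windows. The \emph{center} of a gap is its element $c$ with the largest $v$. The gap lies inside $I(c)$, because $2^{v+1}$ divides $c\pm2^v$. A conflict is \emph{centered} if its cuts are the centers of its gaps. Let $W^\circ(\sigma)\le W(\sigma)$ be the width defined using centered conflicts only.

\begin{example}\label{ex:adaptive}
Split $n=2m^2$ classes into groups $P_1,\dots,P_m,P'_1,\dots,P'_m$ of size $m$, with unions $P$ and $P'$. Show $P$ at stage $1$ and $P'$ at stages $2$ and $m+3$. At stage $a+2$, for $a\in[m]$, show $P_a\cup(P'\setminus P'_a)$. The conflicts are the pairs in $P_a\times P'_a$, with cuts $(1,a+1,a+2)$. The uniform law on all of them is $m$-spread. A law with deterministic cuts must fix $a$, so it is at most $\sqrt m$-spread. Fixed cuts therefore certify only order $n^{1/4}$, whereas the width has order $n^{1/2}$.
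\end{example}

\subsection{Mistake-Driven Experts}\label{sec:experts}
An \emph{expert} is specified by a list of at most $p$ labeled examples. It predicts by plurality vote among the hypotheses consistent with the list, with a fixed rule for ties. There are at most $2^{p^2+1}$ experts.

A \emph{track} has a fixed buffer of examples and a list that is initially empty. To \emph{fit} a track to a sample, we repeatedly append to its list an example from the sample or the buffer on which its current expert errs, until none remains. Each addition at least halves the set of consistent hypotheses. Under Assumption~\ref{ass}, a track thus makes at most $p$ additions in its lifetime.

Put $\lambda=\eps/(2(p+1)^2)$. At stage $t$ the clients draw a training sample with
\[
s_0=\lceil(p^2+1+\ln(10nT))/\lambda\rceil
\]
examples from each class in $\mathcal C_t$. Track $0$, whose buffer is empty, is fitted first. If $t\ge2$ and its list grows, the cut $b=t-1$ is called a \emph{break}. The working buffer of \S~\ref{sec:replay} is then frozen as the buffer $\mathcal B_b$ of a new track $b$, and an empty working buffer is started. All other tracks, including a new one, are then fitted to the training sample.

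For $t>b$, let $f_{b,t}$ be the expert of track $b$ after stage $t$. There are at most $p$ breaks and at most $(p+1)^2$ distinct experts $f_{b,t}$. The breaks divide the stages into \emph{epochs}, and $f_{0,t}$ is constant on each epoch.

\subsection{Schedule-Aware Replay}\label{sec:replay}
\textsc{FedSAG} takes integers $m\ge1$ and $g\ge0$ and a plan of budget $m$. We call this input \emph{adequate} if
\begin{itemize}
\item the plan covers every centered conflict of length at most $g$, and
\item every conflict of length $r>g$ satisfies $m^{\lceil r/2\rceil}\ge n$.
\end{itemize}

For a break $b$, say that track $b$ has \emph{dropped} $z=(x,y)$ by stage $a$ if $f_{b,t}(x)\ne y$ for some $b<t\le a$. We define a replay rate $\pi_t(z)$ for every $z\in\mathcal X\times[n]$, whether or not its label is correct. If $y$ has not yet arrived in the epoch of $t$, set $\pi_t(z)=0$. Otherwise let $a\le t$ be its latest arrival, and set
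\begin{align}\label{eq:rate}
\pi_t(z)=\min\Big\{1,\ \frac mn+\rho_t(y)+m\sum\nolimits_b\pi_b(z)\Big\}.
\end{align}
The sum is over the breaks $b<t$ whose tracks have dropped $z$ by stage $a$. The term $\rho_t(y)$ is the sum of $m^{1-k_\ell}$ over all lists $R_r(c_1,\dots,c_\ell)\ni y$ such that $r\le g$, each of $I(c_1),\dots,I(c_{\ell-1})$ contains a break smaller than $t$, and $I(c_\ell)$ contains both $a$ and $t$. Within an epoch, $\pi_t(z)$ cannot increase between arrivals of $y$.

The working buffer starts empty and is updated after the tracks are fitted. For each $y\in\mathcal C_t$, we delete its examples of class $y$, draw
\[
s=\lceil(p^2+1+\ln(10p))/\lambda\rceil
\]
fresh examples of that class, and keep each with probability $\pi_t(z)$. Every other example in the working buffer survives with probability $\pi_t(z)/\pi_{t-1}(z)$. All these choices are independent. The learner aborts if the working buffer then has more than $K=36sm\Lambda^g+\lceil\log(10T)\rceil$ examples.

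\subsection{Label-Free Gating}\label{sec:gate}
The state consists of the buffers, the breaks, and the lists with the stage of each addition. It determines all $f_{b,t}$ and all $\pi_t$. Given an input $x$, the gate checks, for each label, how training would have treated $x$ under that label. A label $y$ is \emph{admissible} for $x$ if:
\begin{enumerate}
\item[(A1)] $f_{b,t}(x)=y$ for every $t\in\tau_y$ and every track $b<t$, including $b=0$;
\item[(A2)] there is no break $b$ with $\pi_b(x,y)=1$ whose track has dropped $(x,y)$ by stage $T$.
\end{enumerate}
If $y$ is admissible, the gate routes $x$ to an expert $f_{0,t}$ with $t\in\tau_y$, which outputs $y$. If no label is admissible, the output is arbitrary.

\subsection{Discussion}
The results concern information and are worst-case over models. \textsc{FedSAG} stores raw examples, gives no privacy guarantee, and may take time exponential in $p$. Its memory bound is informative when the trainable model is much smaller than the number of classes, as with a small gate over frozen experts. It is not informative when the model has separate parameters for every class. Future arrivals are used only through the plan, so for $g=0$ the learner needs only $m$, $T$ and the past schedule. The lower bound covers any stored information, including parameters, Fisher statistics, prototypes and generators.

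\section{Theoretical Analysis}
We first relate the two descriptions of the width, then analyze the learner, and finally state the lower bound. Appendices~\ref{app:dual}--\ref{app:lower} contain the proofs. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless indicated.

\begin{lemma}\label{lem:dual}
\textbf{Duality.} Let $\mathcal Q$ be a set of conflicts. If $\mathcal Q$ supports no $m$-spread law, some plan of budget $m$ covers $\mathcal Q$. If some plan of budget $m$ covers $\mathcal Q$, then $\mathcal Q$ supports no $3m$-spread law. The number $W^\circ(\sigma)$, and a plan of budget $W^\circ(\sigma)+1$ covering all centered conflicts, can be computed in time polynomial in $n$ and $T$.
\end{lemma}

\begin{lemma}\label{lem:retain}
\textbf{Retention.} Under Assumption~\ref{ass}, with probability at least $7/10$, \textsc{FedSAG} does not abort and every class $y$ satisfies
\[
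\Pr_{x\sim\mathcal D_y}[y\text{ is admissible for }x]\ge1-\eps .
\]
\end{lemma}

\begin{lemma}\label{lem:unique}
\textbf{Unambiguous Gating.} If the input to \textsc{FedSAG} is adequate, no $x\in\mathcal X$ has two admissible labels.
\end{lemma}

\begin{theorem}\label{thm:upper}
\textbf{Upper Bound.} For every model of size $p$ and every adequate input, \textsc{FedSAG} has error $\eps$ and uses $O(m\Lambda^{g+6}/\eps)$ bits.
\end{theorem}

The lower bound uses a single model for all schedules. Let $\mathcal W$ be the union of the sets of words $[B]^{r+2}$ over integers $2\le B\le n$ and $r\ge1$ with $B^r\le n^2$. Then $|\mathcal W|\le2n^5$. An input is a triple $(w,y_0,y_1)\in\mathcal W\times[n]^2$. Two frozen experts output $y_0$ and $y_1$, respectively. A word $w^*\in\mathcal W$ specifies the gate between them:
\begin{align}\label{eq:model}
h_{w^*}(w,y_0,y_1)=y_{(\operatorname{lcp}(w,w^*)+1)\bmod2},
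\end{align}
where $\operatorname{lcp}$ is the length of the longest common prefix. The model $\mathcal H_n=\{h_{w^*}:w^*\in\mathcal W\}$ has size $\lceil9\log n\rceil$.

\begin{theorem}\label{thm:lower}
\textbf{Lower Bound.} Suppose $\sigma$ has an $m$-spread law on conflicts of length $r$. Then every learner for $\mathcal H_n$ with error $1/4$ uses $\Omega(m/r^3)$ bits. This holds even if it sees the distributions $(\mathcal D_y)_{y\in\mathcal C_t}$ exactly, and has a free random string shared by all stages and the final classifier.
\end{theorem}

\begin{theorem}\label{thm:main}
\textbf{Memory of Every Schedule.} For every schedule $\sigma$, every $p\ge9\log n$ and every $0<\eps\le1/4$,
\begin{align}\label{eq:main}
\Omega\Big(\frac{W(\sigma)}{\log^3n}\Big)\ \le\ \Mem_{p,\eps}(\sigma)\ \le\ O\Big(W(\sigma)\,\frac{\Lambda^6}{\eps}\,2^{3\sqrt{\log n\,\log\Lambda}}\Big).
\end{align}
In particular, $\Mem_{p,\eps}(\sigma)=W(\sigma)\,n^{\pm o(1)}$ whenever $\Lambda/\eps=n^{o(1)}$. If every class arrives at most $\kappa$ times, then also
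\[
\Omega\big(W(\sigma)/\kappa^3\big)\le\Mem_{p,\eps}(\sigma)\le O\big(W(\sigma)\Lambda^{2\kappa+5}/\eps\big).
\]
All these bounds remain true with $W^\circ$ in place of $W$.
\end{theorem}

\begin{proof}
Since $W^\circ\le W$, it suffices to prove the lower bounds for $W$ and the upper bounds for $W^\circ$. The lower bounds are trivial if $W=1$. Otherwise apply Theorem~\ref{thm:lower}, using $r\le2\log n$ from~\eqref{eq:length}, or $r\le2\kappa-1$.

For the upper bounds, use the plan of Lemma~\ref{lem:dual} in Theorem~\ref{thm:upper}. With $q=\lfloor\sqrt{\log n/\log\Lambda}\rfloor$, the choices $g=2q$ and $m=\max\{W^\circ+1,\lceil n^{1/(q+1)}\rceil\}$ are adequate and give~\eqref{eq:main}. With at most $\kappa$ arrivals per class, $g=2\kappa-1$ and $m=W^\circ+1$ are adequate. \qed
\end{proof}

Theorem~\ref{thm:main} answers Key Question II. For Key Question I, track $0$ alone gives a pool of at most $p+1$ experts, stored in $O(p^2)$ bits, that with probability at least $9/10$ contains an $\eps$-accurate expert for every class (Appendix~\ref{app:upper}). This holds on every schedule. For $\mathcal H_n$, label-aware routing between the two frozen experts has zero loss with no training at all. Predicting without the label nevertheless takes $\Omega(W(\sigma)/\log^3n)$ bits of training memory, although the correct gate has an $O(\log n)$-bit description.

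\section{Case Studies}\label{sec:cases}
We now evaluate the bounds on three families of schedules. In this section $p\ge9\log n$. The proofs are in Appendix~\ref{app:cases}.

\subsection{Delayed Clients}
\begin{corollary}\label{cor:delay}
Suppose $\tau_y\subseteq[y,y+D]$ for every $y\in[n]$, where $0\le D\le n-2$ is an integer. Then $\Mem_{p,\eps}(\sigma)=\Omega(n-D)$, whatever the number of clients.
\end{corollary}
Thus lags of up to half the curriculum save at most a constant factor in the linear lower bound.

\subsection{Coordinated Clients}
In a \emph{permutation schedule}, $T=n$ and each of $N$ clients visits every class once, one class per stage.

\begin{corollary}\label{cor:stagger}
Every permutation schedule has $\Mem_{p,\eps}(\sigma)=\Omega(n^{1/N}/N^5)$. If $N$ divides $n$ and the clients follow the cyclic shifts of one order by the multiples of $n/N$, then $\Mem_{p,\eps}(\sigma)=O(n^{1/N}\Lambda^6/\eps)$.
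\end{corollary}
So evenly staggered orders are optimal up to a factor polynomial in $N$, $\Lambda$ and $1/\eps$. The same two bounds, with $c$ in place of $N$, hold for $c$ identical passes. In that periodic case the upper bound of~\cite{cpp} has exponent $2/c$, with a better dependence on the model size.

\subsection{Independent Clients}
\begin{corollary}\label{cor:random}
Let the clients of a permutation schedule follow independent uniformly random orders, with $N/\log n\to\alpha\in(0,\infty)$. If $p/\eps=n^{o(1)}$, then in probability
\[
\frac{\log\Mem_{p,\eps}(\sigma)}{\log n}\longrightarrow\psi(\alpha)=\max\big\{0,\ 1+\alpha\log(1-2^{-1/\alpha})\big\}.
\]
The limit is positive exactly when $\alpha<1$. If $\alpha>1$, then with probability $1-o(1)$ over the schedule, \textsc{FedSAG} with $g=0$ and a constant $m$ depending on $\alpha$ has error $\eps$ and uses $O_\alpha(\Lambda^6/\eps)$ bits.
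\end{corollary}
For example, $\psi(1/2)\approx0.79$. Any growing number of coordinated clients can reach memory $n^{o(1)}$ by even staggering, whereas independent clients reach it only at $(1-o(1))\log n$.

\section{Conclusion}
For realizable FCIL with a known schedule and a small finite model, the misalignment width determines the worst-case memory up to subpolynomial factors. Experts with replay and a label-free gate attain this bound, and learning a gate between two known experts already requires it. Whether misalignment helps depends on how often classes alternate and on how many classes share a pattern of alternation. We leave open the corresponding characterizations for schedules revealed online, for noisy labels, and for class distributions that differ across clients.

\appendix

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Treat each length $r$ that occurs in $\mathcal Q$ separately. Form a matrix whose rows are the conflicts $\delta\in\mathcal Q$ of length $r$. Its columns are the pairs $(u,y)$, where $u$ is a nonempty prefix of the cut sequence of some row and $y\in[n]$. With $\ell=|u|$, the entry is
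\[
\mathbf 1[u\text{ is a prefix of the cuts of }\delta]\cdot\big(\mathbf 1[o_\ell(\delta)=y]-m^{-k_\ell}\big).
\]
A law on rows is $m$-spread exactly when every column has nonpositive expectation. If there is no such law, the minimax theorem gives weights $\zeta(u,y)\ge0$ under which every row has positive sum. For a row with prefixes $u_1,\dots,u_r$, this says
\[
\sum_{\ell=1}^r\Big(\zeta(u_\ell,o_\ell)-m^{-k_\ell}\sum_y\zeta(u_\ell,y)\Big)>0 .
\]
Let $R_r(u)=\{y:\zeta(u,y)>m^{-k_{|u|}}\sum_{y'}\zeta(u,y')\}$, and let all other lists be empty. Then $|R_r(u)|\le m^{k_{|u|}}$. Every row has a positive summand and is therefore covered.

Conversely, a plan of budget $m$ covers a conflict drawn from a $3m$-spread law with probability at most $\sum_\ell3^{-k_\ell}$. Each value of $k_\ell$ occurs at most twice, so this is less than $2\sum_{k\ge1}3^{-k}=1$.

For centered conflicts, the matrix has at most $n^2$ rows and $n^3T$ columns, and its entries have $O(T\log n)$ bits when $m\le n+1$. Solving the games for all $r<T$ and $m\le n+1$ by linear programming gives $W^\circ$ and the plan. \qed

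\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:retain}}
We analyze the run with the abort rule removed, and exclude three events of probability at most $1/10$ each.

\smallskip\noindent\textbf{Current classes.} An expert with error above $\lambda$ on $\mathcal D_y$ fits $s_0$ samples with probability at most $e^{-s_0\lambda}$. Take a union bound over experts, classes and stages. Except with probability $1/10$, every $f_{b,t}$ has error at most $\lambda$ on every class in $\mathcal C_t$. For $b=0$, this proves the claim about the pool made after Theorem~\ref{thm:main}. There are at most $(p+1)^2$ distinct experts $f_{b,t}$, so (A1) fails for at most an $\eps/2$ fraction of each $\mathcal D_y$.

\smallskip\noindent\textbf{Replayed classes.} For $\mathcal E\subseteq\mathcal X\times[n]$, define
\[
\nu_t(\mathcal E)=\sum_y\E_{x\sim\mathcal D_y}\big[\pi_t(x,y)\,\mathbf 1[(x,y)\in\mathcal E]\big].
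\]
Condition on all training samples. This fixes the breaks, because track $0$ uses no replay. For a given epoch, condition also on the buffers frozen before it. The rates $\pi_t$ in this epoch are now fixed functions, and the replay draws of the epoch are independent of the conditioning. The survival probabilities telescope. Hence the working buffer after stage $t$ is distributed as $s$ independent draws from each class, each kept independently with probability $\pi_t$.

Suppose the epoch ends at a break $b$. An expert whose error set has $\nu_b$-measure above $\lambda$ then fits $\mathcal B_b$ with probability at most $e^{-s\lambda}$. A union bound over experts and at most $p$ breaks shows that, except with probability $1/10$, this never happens. Let $\mathcal E_b$ be the set dropped by track $b$ by stage $T$. It is the union of the error sets of at most $p+1$ experts, all of which fit $\mathcal B_b$. Therefore
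\begin{align}\label{eq:dropped}
\sum_{\text{breaks }b}\nu_b(\mathcal E_b)\le p(p+1)\lambda\le\eps/2 .
\end{align}
For each $y$, the left side bounds the $\mathcal D_y$-probability that (A2) fails. Together with the bound for (A1), this gives the claim on admissibility.

\smallskip\noindent\textbf{Buffer size.} At most $\Lambda$ windows contain a break, and at most $\Lambda$ contain $t$. So at most $\sum_{r\le g}\sum_{\ell\le r}\Lambda^\ell\le4\Lambda^g$ lists contribute to $\rho_t$. Each contributes at most $m^{k_\ell}m^{1-k_\ell}=m$ to $\sum_y\rho_t(y)$. By~\eqref{eq:rate} and~\eqref{eq:dropped},
\begin{align}\label{eq:mass}
\nu_t(\mathcal X\times[n])\le m+4m\Lambda^g+m\eps/2\le6m\Lambda^g .
\end{align}
Under the conditioning above, the size of the working buffer is a sum of independent Bernoulli variables with mean $s\,\nu_t(\mathcal X\times[n])$. By the Chernoff bound, such a sum exceeds $K$ with probability at most $2^{-K}$ whenever $K$ is at least six times its mean. Thus the probability that, at some stage, \eqref{eq:mass} holds and the buffer overflows is at most $T2^{-K}\le1/10$. \qed

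\subsection{Proof of Lemma~\ref{lem:unique}}
Suppose $i\ne j$ are both admissible for $x$. By (A1) for track $0$, no epoch contains arrivals of both. So $i$ and $j$ never meet, and each of their $r$ gaps contains a break. For $\ell\in[r]$, put $z_\ell=(x,o_\ell)$ and $a_\ell=\max\beta_\ell$, and let $b_\ell$ be the first break in $\Gamma_\ell$. Then $a_\ell$ lies in the epoch that ends at $b_\ell$, and it is the latest arrival of $o_\ell$ in that epoch.

By (A1), track $b_\ell$ predicts $o_{\ell+1}$ on $x$ at stage $\min\beta_{\ell+1}$. It has thus dropped $z_\ell$ by that stage. Condition (A2) now forces
\begin{align}\label{eq:below}
\pi_{b_\ell}(z_\ell)<1\qquad\text{for all }\ell\in[r].
\end{align}
Moreover, if $\ell+2\le r$, then $z_{\ell+2}=z_\ell$ and the drop occurs before $a_{\ell+2}$. By~\eqref{eq:rate},
\begin{align}\label{eq:promote}
\pi_{b_{\ell+2}}(z_{\ell+2})\ge\min\{1,\ m\,\pi_{b_\ell}(z_\ell)\}.
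\end{align}

We claim that $\pi_{b_\ell}(z_\ell)\ge m^{1-k_\ell}$ for some $\ell$. If $r>g$, take $\ell=1$, since adequacy gives $m/n\ge m^{1-k_1}$. If $r\le g$, let $c_1,\dots,c_r$ be the centers of the gaps, and choose $\ell$ with $o_\ell\in R_r(c_1,\dots,c_\ell)$. For $\ell'<\ell$, the window $I(c_{\ell'})$ contains the break $b_{\ell'}<b_\ell$. The window $I(c_\ell)$ contains $a_\ell$ and $b_\ell$. So this list contributes $m^{1-k_\ell}$ to $\rho_{b_\ell}(o_\ell)$, which proves the claim.

Applying~\eqref{eq:promote} exactly $k_\ell-1$ times gives rate $1$ at the index $\ell+2(k_\ell-1)\le r$. This contradicts~\eqref{eq:below}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Lemmas~\ref{lem:retain} and~\ref{lem:unique} give the error bound. The state holds at most $p+1$ buffers of at most $K$ examples, which take $O(p^2K)$ bits. The lists, their time stamps and the breaks take $O(p^2(p+\log T))$ bits. Since $s=O(p^4/\eps)$, the total is $O(m\Lambda^{g+6}/\eps)$. \qed

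\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Since $M\ge1$, we may assume $m\ge200$. Put $B=\lfloor m/100\rfloor\ge2$. By~\eqref{eq:length}, $B\le n$ and $B^r\le n^2$, so $[B]^{r+2}\subseteq\mathcal W$. There are two \emph{sides}, indexed modulo $2$. In a conflict, we write $y_e$ for the class that owns the runs with index congruent to $e$. Thus $o_\ell=y_\ell$.

\subsection{The Hard Instances}
\noindent\textbf{A tree of conflicts.} Take the $B$-ary tree of depth $r+1$, whose nodes are words. We call the nodes of depth $r$ \emph{terminals}. Label the tree from the root down, using the $m$-spread law. A node $v$ of depth $\ell-1<r$ receives a cut $t(v)$, drawn from the law of the $\ell$th cut given the cuts of its ancestors. A terminal $\omega$ receives a pair $(y_0(\omega),y_1(\omega))$, drawn from the law of the pair given the $r$ cuts above it. We set $t(\omega)=T$. All draws use fresh randomness. Each path from the root to a terminal then describes a conflict.

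\smallskip\noindent\textbf{Hidden variables.} Give each node of depth at most $r$ a uniform pointer in $[B]$, and each node of depth $r+1$ a uniform symbol in $\{1,2\}$, all independently. Denote the variable at $v$ by $Y(v)$. Variables at depth $d$ belong to side $d$. Following the pointers from the root gives the \emph{true path} $v_0,\dots,v_{r+1}$. Put $\xi_\ell=Y(v_{\ell-1})$ for $1\le\ell\le r+2$.

\smallskip\noindent\textbf{Distributions.} A terminal is \emph{$e$-live} if the path to it follows the pointer at every proper ancestor of side $e$. Each $e$-live terminal $\omega$ gives class $y_e(\omega)$ a \emph{packet} of side $e$. This is the law of the input $(w,y_0(\omega),y_1(\omega))$, where the word $w$ is the concatenation
\[
w=\begin{cases}
\omega\cdot Y(\omega)\cdot1&\text{if }e\equiv r,\\
\omega\cdot a\cdot Y(\omega a),\quad a\text{ uniform in }[B],&\text{if }e\equiv r+1.
\end{cases}
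\]
Let $\mathcal D_y$ be the uniform mixture of the packets given to $y$. If there are none, let it be the point mass at $(w_0,y,y)$ for a fixed word $w_0$.

If $\xi_{r+2}=2$, the instance is realized by $h_{w^*}$ with $w^*=v_{r+1}\cdot2$. To check this, note that an $e$-live terminal other than $v_r$ leaves the true path at a node of depth $d\equiv e+1$. Its words have $\operatorname{lcp}=d$, so~\eqref{eq:model} outputs $y_e$. At $v_r$, the word of side $r$ has $\operatorname{lcp}=r+1$, and the words of side $r+1$ have $\operatorname{lcp}\in\{r,r+2\}$. These also receive the correct labels.

\smallskip\noindent\textbf{Collisions.} Call the instance \emph{clean} if the two classes of $v_r$ receive no packets from other terminals. Fix the hidden variables. The live terminals that leave the true path at $v_{\ell-1}$ are live only for side $\ell$, and there are at most $B^{k_\ell}$ of them. Let $\omega$ be one, and condition on $t(v_0),\dots,t(v_{\ell-1})$. Then $y_\ell(\omega)$ is independent of the pair at $v_r$. By~\eqref{eq:spread}, it takes each value with probability at most $m^{-k_\ell}$. Over the labeling, the instance therefore fails to be clean with probability at most
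\[
2\sum_{\ell=1}^r(B/m)^{k_\ell}\le4\sum_{k\ge1}100^{-k}<\frac1{20}.
\]
By averaging, fix a labeling for which the instance is clean with probability at least $19/20$ over the hidden variables. Reorder the children of every node of depth less than $r$ so that their values $t(\cdot)$ are \emph{nondecreasing}. The pointers are uniform, so this does not change the probability of being clean. From now on the labeled tree is fixed.

\subsection{What the Learner Sees}
The \emph{view} of a node of depth $r$ or $r+1$ is its own variable. The view of a shallower node consists of its pointer and the views of all children of the child it points to. The view of a node of depth $d$ is uniform on a set that depends only on $d$. For $d\le r$, it influences only the packets of side $d$ in the subtree of that node.

Let $U_\ell$ be the view of $v_\ell$. For $1\le\ell\le r+1$, let $V_\ell=(V_\ell^1,\dots,V_\ell^B)$ list the views of the children of $v_{\ell-1}$, and let $A_\ell=(\xi_\ell,(V_\ell^a)_{a\ne\xi_\ell})$. With $V_{r+2}$ and $V_{r+3}$ empty,
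\begin{align}\label{eq:views}
U_{\ell-1}=(\xi_\ell,V_{\ell+1}),\qquad V_\ell^{\xi_\ell}=U_\ell=(\xi_{\ell+1},V_{\ell+2}).
\end{align}
The variables $U_0$ and $V_1$ are independent and uniform, and they determine the instance. By~\eqref{eq:views}, the map $(U_{\ell-1},V_\ell)\mapsto(A_\ell,U_\ell,V_{\ell+1})$ is a bijection. Induction gives, for $1\le\ell\le r+1$:
\begin{enumerate}
\item[(P1)] $A_{<\ell}$, $U_{\ell-1}$ and $V_\ell$ are independent and uniform, and together they determine the instance.
\end{enumerate}

Put $t_0=0$ and $t_\ell=t(v_{\ell-1})$, so that $t_{r+1}=T$. \emph{Phase $\ell$} consists of the stages in $(t_{\ell-1},t_\ell]$. Its \emph{data} are its endpoints and the distributions shown at its stages.
\begin{enumerate}
\item[(P2)] The data of phase $1$ are a function of $V_1$. For $\ell\ge2$, the data of phase $\ell$ are a function of $(A_{\le\ell-2},\ \xi_{\ell-1},\ V_{\ell-1}^{<\xi_{\ell-1}},\ V_\ell)$.
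\end{enumerate}
Indeed, $\xi_1,\dots,\xi_{\ell-1}$ determine the endpoints. Let $v$ be $v_{\ell-1}$ or one of its later siblings. By the ordering of children, $t(v)\ge t_\ell$. For each terminal $\omega$ in the subtree of $v$, the interval $(t_{\ell-1},t(v)]$ contains only the $\ell$th run of its conflict. So $y_{\ell-1}(\omega)$ does not arrive in phase $\ell$. The view of $v$ influences only packets of these classes. Deleting these views from the variables in (P1) proves (P2).

Later siblings may well influence phases after $\ell$, so the process is not a two-party protocol with a fixed division of the input. The next step uses only (P1), (P2) and~\eqref{eq:views}.

\subsection{Round Elimination}
Fix the learner's random string. Each transition is now a function of the stage, the state and the distributions shown. Where it is undefined because the data are not realizable, extend it arbitrarily. Let $f$ be the final classifier, and write $\hat f(w)=f(w,y_0(v_r),y_1(v_r))$. Call $a\in[B]$ \emph{wrong} if
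\[
\hat f(v_r\cdot a\cdot V_{r+1}^a)\ne y_{r+1}(v_r).
\]
Let $Q$ be the indicator that at most $B/4$ values are wrong. Let $Z_\ell$ be the state after phase $\ell$, with the bit $Q$ appended when $\ell=r+1$. Then $Z_\ell$ is a function of $Z_{\ell-1}$ and the variables listed in (P2).

Define a full and a partial history by
\[
F_\ell=(A_{\le\ell},Z_{\le\ell}),\qquad G_\ell=(F_{\ell-1},\ Z_\ell,\ \xi_\ell,\ V_\ell^{<\xi_\ell}),
\]
with $F_0$ and $G_0$ trivial. Write $d(U\mid G)$ for the expected total variation distance between the conditional law of $U$ given $G$ and the uniform law. Put $\Delta_\ell=d(U_\ell\mid G_\ell)$, so that $\Delta_0=0$.

\begin{lemma}\label{lem:round}
\textbf{One Phase.} For $1\le\ell\le r+1$, with $J=(G_{\ell-1},Z_\ell)$,
\[
d(\xi_\ell\mid J,V_\ell)\le\Delta_{\ell-1}
\qquad\text{and}\qquad
\Delta_\ell\le\Delta_{\ell-1}+\sqrt{(\ell M+1)/B}.
\]
\end{lemma}

\begin{proof}
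Fix $A_{<\ell}$ and values $z_1,\dots,z_\ell$, and let $z_0$ be the initial state. The event $Z_{\le\ell}=z_{\le\ell}$ is the intersection over $j\le\ell$ of the conditions ``phase $j$ takes $z_{j-1}$ to $z_j$''. Apply (P2) and~\eqref{eq:views} to each of them.
\begin{itemize}
\item If $j\not\equiv\ell$, the condition involves only $A_{<\ell}$ and $U_{\ell-1}$.
\item If $j\equiv\ell$ and $j<\ell$, it involves only $A_{\le\ell-2}$, $\xi_{\ell-1}$ and $V_\ell$.
\item If $j=\ell$, it involves only the latter variables and $V_{\ell-1}^{<\xi_{\ell-1}}$.
\end{itemize}
The event is thus a product of a condition on $U_{\ell-1}$ and a condition on $V_\ell$, and the second does not involve $V_{\ell-1}^{>\xi_{\ell-1}}$. The same holds if we omit $j=\ell$. By (P1) we obtain:
\begin{enumerate}
\item[(a)] given $(F_{\ell-1},U_{\ell-1})$, the variable $V_\ell$ is uniform on a set determined by $G_{\ell-1}$;
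\item[(b)] given $(F_{\ell-1},Z_\ell,U_{\ell-1})$, it is uniform on a set determined by $J$.
\end{enumerate}
By (a), $V_\ell$ and $U_{\ell-1}$ are independent given $G_{\ell-1}$. Also $Z_\ell$ is a function of $(G_{\ell-1},V_\ell)$, and $\xi_\ell$ is a coordinate of $U_{\ell-1}$. Hence
\[
d(\xi_\ell\mid J,V_\ell)=d(\xi_\ell\mid G_{\ell-1})\le\Delta_{\ell-1},
\]
which is the first claim.

For $a\in[B]$, let $\phi(J,a)\in[0,1]$ be the conditional expectation, given $J$, of the distance from uniform of the law of $V_\ell^a$ given $(J,V_\ell^{<a})$. By (b), $V_\ell$ has the same law given $(F_{\ell-1},Z_\ell,\xi_\ell)$ as given $J$. Using this and then the first claim,
\[
\Delta_\ell=\E\,\phi(J,\xi_\ell)\le\Delta_{\ell-1}+\frac1B\sum_{a=1}^B d(V_\ell^a\mid J,V_\ell^{<a}).
\]
The coordinates of $V_\ell$ are independent and uniform. Pinsker's inequality, concavity of the square root and the chain rule therefore bound the average by $\sqrt{\mathrm I(V_\ell;J)/B}$, where $\mathrm I$ is mutual information in bits. Finally, $J$ is a function of $(A_{<\ell},Z_{\le\ell})$, and $V_\ell$ is independent of $A_{<\ell}$. So $\mathrm I(V_\ell;J)$ is at most the entropy of $Z_{\le\ell}$, which is at most $\ell M+1$. \qed
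\end{proof}

Consequently, for every random string, all $\Delta_\ell$ are at most
\[
\Delta=(r+1)\sqrt{(r+2)M/B}.
\]

\subsection{The Final Classifier}
Let $E$ be the event that $Q=1$ and $\hat f(v_{r+1}\cdot1)=y_r(v_r)$. It is determined by $G_{r+1}$.

Suppose the instance is clean and $\xi_{r+2}=2$. Then it is realizable, and the two packets of $v_r$ are the entire distributions of their classes. Error at most $1/4$ on both classes implies $E$. Cleanness is independent of $\xi_{r+2}$. We can therefore fix the random string so that
\[
\Pr[E,\ \xi_{r+2}=2]\ge\frac{19}{20}\cdot\frac12\cdot\frac23=\frac{19}{60}.
\]
Since $U_{r+1}=\xi_{r+2}$ and $\Delta_{r+1}\le\Delta$, it follows that
\[
\Pr[E,\ \xi_{r+2}=1]\ge\frac{19}{60}-2\Delta .
\]
On this last event, $Q=1$ and $\xi_{r+1}$ is wrong. Both $Q$ and the set of wrong values are determined by $(G_r,Z_{r+1},V_{r+1})$. By the first claim of Lemma~\ref{lem:round}, the event has probability at most $1/4+\Delta$. Thus $3\Delta\ge1/15$, and
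\[
M\ge\frac{B}{2025\,(r+2)^3}=\Omega(m/r^3).
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Proofs for the Case Studies}\label{app:cases}
We use one observation twice. Suppose that $m$ classes have their last arrival by stage $t$, and some class has its first arrival after $t$. Pair the latter class with a uniformly random one of the former, and use the cut $t$. This is an $m$-spread law of length $1$.

\subsection{Proof of Corollary~\ref{cor:delay}}
Classes $1,\dots,n-D-1$ finish by stage $n-1$, and class $n$ starts later. Apply the observation and Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:stagger}}
Let $m=\lfloor n^{1/N}/(8N^2)\rfloor$. We may assume $m\ge1$, so $n\ge8N^2$. There are at most $nN$ arrivals, and at most $N$ per stage. Divide time greedily into at most $L=4N^2$ intervals, each with at most $n/(4N)+N$ arrivals. The \emph{type} of a class is the set of intervals in which it arrives. There are at most $L^N$ types, so some type is shared by at least $n/L^N$ classes.

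The intervals of this type contain at most $n/4+N^2\le n/2$ arrivals. At least $n/2$ classes avoid them, and at least $n/(2L^N)$ of these share a second type. All pairs with one class of each type have the same pattern of runs and admit the same cuts, with $r\le2N-1$. Since $k_\ell\le N$ and $m^N\le n/(2L^N)$, the uniform law on these pairs is $m$-spread. Theorem~\ref{thm:lower} gives the lower bound.

For the cyclic shifts, each $\tau_y$ is a residue class modulo $n/N$ in $[n]$. Every conflict thus has length $2N-1$. Apply Theorem~\ref{thm:upper} with $g=0$ and $m=\lceil n^{1/N}\rceil$.

For $c$ identical passes with one class per stage, every conflict has length $2c-1$, so the same upper bound applies. A uniform pair from the first and second halves of the order, with cuts at the middles and ends of passes, is $\lfloor\lfloor n/2\rfloor^{1/c}\rfloor$-spread. This gives the lower bound stated after the corollary. \qed

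\subsection{Proof of Corollary~\ref{cor:random}}
By Theorem~\ref{thm:main}, the limit follows once we show that $\log W/\log n\to\psi(\alpha)$ in probability. Put $\chi(\theta)=1+\alpha\log\theta$ and $\theta_0=2^{-1/\alpha}$. Then $\chi(\theta_0)=0$ and $\psi(\alpha)=\max\{0,\chi(1-\theta_0)\}$. This is positive exactly when $1-\theta_0>\theta_0$, that is, when $\alpha<1$.

For a set $S$ of stages, let $n_S$ count the classes with $\tau_y\subseteq S$. Its mean is $n(|S|/n)^N$, which equals $n^{\chi(\theta)+o(1)}$ when $|S|/n\to\theta>0$. Two given classes are both counted with probability
\[
\Big(\frac{|S|(|S|-1)}{n(n-1)}\Big)^N\le\Big(\frac{|S|}n\Big)^{2N},
\]
so the variance of $n_S$ is at most its mean.

\smallskip\noindent\textbf{Lower bound.} We may assume $\alpha<1$. Fix $\eta>0$ with $1-\theta_0-\eta>\theta_0$, and cut time after a $1-\theta_0-\eta$ fraction of the stages. By Chebyshev's inequality, with probability $1-o(1)$ some class lies entirely after the cut, and $n^{\chi(1-\theta_0-\eta)-o(1)}$ classes lie entirely before it. Apply the observation and let $\eta\to0$.

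\smallskip\noindent\textbf{Upper bound.} Fix an integer $q\ge1$ and $0<\eta<\theta_0/2$. Divide time into $\lceil4q/\eta\rceil$ intervals of nearly equal length. By Markov's inequality, with probability $1-o(1)$ every union $S$ of these intervals satisfies
\begin{align}\label{eq:unions}
n_S\le n(|S|/n)^N\log n .
\end{align}
Consider an $m$-spread law of length $r$. If $r>2q$, then $m\le n^{1/q}$ by~\eqref{eq:length}. Otherwise condition on all its cuts. They divide time into two alternating regions, one for each class of the conflict. Enlarge each region to the union of the intervals it intersects. For large $n$, the two enlarged regions have total density at most $1+\eta$.

Each enlarged region contains all arrivals of some class. By~\eqref{eq:unions}, each has density at least $\theta_0-\eta$ for large $n$, and hence at most $1-\theta_0+2\eta$. Given the cuts, $o_r$ takes at least $m$ values by~\eqref{eq:spread}, and all these classes lie in the same region. So $m\le n^{\chi(1-\theta_0+2\eta)+o(1)}$. Letting $\eta\to0$ and $q\to\infty$ proves the limit.

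\smallskip\noindent\textbf{Above the threshold.} Let $\alpha>1$. Choose $\gamma\in(0,1)$ with $\alpha(1-h_2(\gamma/2))>1$, where $h_2$ is the binary entropy. Fix two classes. Their $2N$ arrival times at the clients are independent uniform stages, conditioned on an event of probability $(1-1/n)^N$, which is at least $1/2$ for large $n$.

Without the conditioning, sorting these times with random tie-breaking gives a uniform binary word with $N$ letters of each kind. If the classes never meet, the length of their conflicts is the number of letter changes in this word. At most $2\cdot4^{Nh_2(\gamma/2)}$ words have at most $\gamma N$ changes, and $\binom{2N}N\ge4^N/(2N+1)$. So the pair has a conflict of length at most $\gamma N$ with probability at most
\[
4(2N+1)\,4^{-N(1-h_2(\gamma/2))}=o(n^{-2}).
\]
With probability $1-o(1)$, all conflicts are therefore longer than $\gamma N$. Then $g=0$ and any integer $m\ge n^{2/(\gamma N)}$ are adequate. Since $n^{2/(\gamma N)}=O_\alpha(1)$, Theorem~\ref{thm:upper} completes the proof. \qed

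\end{document}
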